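\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\HH}{\boldsymbol{H}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Must the Tail Fold? \\ Aligned vs.\ Gaussian Measurements \\ for Sparse Signal Acquisition at High SNR}
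\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In compressive sensing (CS), the weak components of a signal are commonly treated as noise that folds onto the strong ones, and Gaussian matrices are commonly treated as being as good as any. We show that both rules can fail by an unbounded factor in the number of measurements. We consider i.i.d.\ sparse signals with symmetric amplitudes, acquired under a power constraint in white Gaussian noise, in the limit of vanishing density followed by high SNR. Decoding cost is unrestricted. We first prove that matrices with independent zero-mean Gaussian entries, whatever their variances, do no better than acquiring part of the band and discarding the rest. When the magnitudes take finitely many algebraically independent values, we then construct matrices that acquire the strong components at a cost independent of the number of weak ones. These matrices come within a factor of two of the Shannon bound for nonlinear encoders, and they approach that bound as the magnitude levels become finely graded. If the weakest level is sufficiently numerous, a matching converse gives the exact tradeoff between measurements and distortion over all matrices and decoders. Finally, for arbitrary bounded amplitudes and measurement noise only, sufficiently rare components that exceed the rest by more than an integer factor $k$ can be located with nearly $k+1$ times fewer measurements than an i.i.d.\ Gaussian matrix requires.
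\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{compressive sensing} (CS) receiver observes a wide band through a small number of linear measurements. Everything in the band contributes to those measurements, whether or not it is wanted. For white noise the consequence is \emph{noise folding}, a loss of $3$dB per octave of subsampling~\cite{DLTB,AE}. Davenport, Laska, Treichler, and Baraniuk~\cite{DLTB} argue that the weak components of the signal, its \emph{tail}, can often be treated as noise too, and that the resulting \emph{tail folding} is still more costly.

This agrees with what is known about random matrices. It leaves open whether tail folding is a property of linear measurement or only of the matrices in common use. A transform coder keeps the strong components and pays nothing for the weak ones. A linear receiver seems unable to do so, since it must fix its matrix without knowing which frequencies will be strong.

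In this paper we settle the question for a class of sparse signals at high SNR. On the negative side, we prove that the whole family of matrices with independent zero-mean Gaussian entries is blind to signal level in this limit. The family includes dense, sparse, weighted, block-diagonal, and spatially coupled designs. To recover half of the energy of the signal, any of them needs half of the measurements that would recover all of it, however concentrated that energy is.

On the positive side, we show that other matrices can nearly match a transform coder. If the magnitudes take finitely many algebraically independent values, the contributions of the weak components can be \emph{aligned}, so that their sum has few possible values and can be removed without identifying any of them. The receiver pays once for each level it acquires, and a second time for the most numerous of those levels. When the weakest level is sufficiently numerous, we prove that no matrix does better. The saving over Gaussian designs can be arbitrarily large. A second construction gives an arbitrarily large saving over i.i.d.\ Gaussian matrices with no arithmetic assumption on the amplitudes, for the narrower task of locating very rare strong components.

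Section~\ref{sec:model} states the model, and Section~\ref{sec:background} reviews earlier work and collects some basic bounds. Section~\ref{sec:gauss} analyzes Gaussian receivers. Section~\ref{sec:align} presents the aligned receiver and its converse, and Section~\ref{sec:hash} treats unknown amplitudes. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Receiver Model and Assumptions}
\label{sec:model}

The spectrum $\ba \in \real^B$ has i.i.d.\ entries. Each is zero with probability $1-W/B$ and is otherwise drawn from a symmetric law $\nu$ with $\nu(\{0\})=0$ and $P=\int x^2\,d\nu<\infty$. We refer to the coordinates as \emph{bins} and to the nonzero entries as \emph{components}. As in~\cite{DLTB}, the receiver acquires
\begin{equation} \label{eq:model}
\y=\R(\ba+\n)+\e \in \real^M .
\end{equation}
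The signal noise $\n$ and the measurement noise $\e$ are white Gaussian vectors, independent of each other and of $\ba$ and $\R$, with
$$
\E\norm{\e}^2=NW, \qquad \E\norm{\n}^2\le NW .
$$
Thus the SNR is of order $1/N$. A matrix is \emph{admissible} if $\norm{\R}_F^2\le B$, that is, if its columns have at most unit energy on average. The decoder knows $\R$, and its \emph{distortion} is $\E\norm{\widehat{\ba}-\ba}^2/W$.

Logarithms are natural. Set
$$
L=\log(B/W), \qquad \Lambda=\tfrac12\log(1/N).
$$
It takes about $L$ nats to locate a component, and a measurement carries at most about $\Lambda$ nats. We therefore write
\begin{equation} \label{eq:rate}
M=\lfloor rWL/\Lambda\rfloor
\end{equation}
and call $r>0$ the \emph{rate}. We make two further assumptions.
\begin{enumerate}
\item \emph{Sparse limit, then high SNR.} We first let $W\to\infty$ and $B/W\to\infty$ along any sequence, with $N$ fixed, and then let $N\to0$. Unless stated otherwise, $o(\cdot)$ refers to this iterated limit.
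\item \emph{Free decoding.} Only measurements are counted. Our decoders use exhaustive search.
\end{enumerate}

Let $D^*(r)$ be the limiting value of the least distortion over all admissible matrices and all decoders. A \emph{Gaussian design} is a random matrix with independent entries $R_{ki}\sim\mathcal{N}(0,v_{ki})$, where the variances $v_{ki}\ge0$ are arbitrary subject to $\sum v_{ki}\le B$. Let $D^{\mathrm{G}}(r)$ be the corresponding limit over all Gaussian designs and decoders, with the distortion averaged over the matrix. Upper bounds on these quantities refer to the iterated $\limsup$ and lower bounds to the iterated $\liminf$. An equality asserts both.

\section{Background}
\label{sec:background}

\subsection{Earlier work}

Gaussian matrices attain the optimal order of worst-case error for power-law signal classes~\cite{CT}. For i.i.d.\ signals, Wu and Verd\'u~\cite{WV} show that they attain the optimal measurement threshold for bounded noise sensitivity. Spatially coupled Gaussian designs reach this threshold with efficient decoding~\cite{KMSSZ,DJM}. The threshold results concern recovery of essentially the whole signal.

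For partial recovery, the performance of i.i.d.\ Gaussian matrices is known exactly~\cite{RP}. In the sparse limit it shows all-or-nothing or staircase behavior~\cite{RXZ,LBM}. Much less is known about the \emph{best} matrix, a question raised in~\cite{WCF}. Guo and Davies~\cite{GD} formalize it as the \emph{sample--distortion function}, of which $D^*$ is a limiting form. They give lower bounds, and they improve on the i.i.d.\ Gaussian matrix by \emph{zeroing}, which measures only part of the band. Their bounds do not meet.

Our construction borrows from \emph{interference alignment} in multiuser communication. Alignment along monomials is due to Cadambe and Jafar~\cite{CJ}. Its scalar form, based on rational independence, comes from~\cite{EO,MOMK}; see also~\cite{WSV}. In those works each transmitter knows at which receivers it is unwanted. Here the same column of $\R$ must serve a bin whether that bin turns out to be strong or weak. The view of sparse recovery as a multiple-access problem appears in~\cite{JKR}.

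\subsection{Lists and information}

In all lower bounds we take $\n=\boldsymbol{0}$, since the decoder can add $\R\n$ itself. Give each component a \emph{type}, uniform on $[0,1]$, so that its magnitude is a nonincreasing function of its type and its sign is independent. For $T\subset[0,1]$, let $\ba_T$ retain the components with type in $T$, and put
$$
F(T)=I(\ba_T;\R\ba_T+\e\mid\R).
$$
A \emph{short list} is a set $\Omega$ of bins, produced by the decoder, with $\E|\Omega|=o(WL)$ at fixed $N$. The mass that it finds in $T$ is
$$
f(T)=W^{-1}\,\E|\Omega\cap\supp(\ba_T)| .
$$
Any estimate with bounded distortion yields the short list $\Omega=\{i:|\widehat\alpha_i|>L^{-1/4}\}$, for which $\E|\Omega|=O(W\sqrt L)$. If the sets $T_j$ are disjoint, have lengths $|T_j|$, and carry magnitudes at least $a_j>0$, then the components missed by this list give
\begin{equation} \label{eq:list}
\text{distortion}\ \ge\ \sum_j a_j^2\,\bigl(|T_j|-f(T_j)\bigr)-o(1).
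\end{equation}

\begin{lemma} \label{lem:basic}
Suppose that $\R$ is independent of $(\ba,\e)$ and $\E\norm{\R}_F^2\le B$. Let $T'\subset T''$ be disjoint from $T$. Then, for every short list,
\begin{align}
F(T)&\le \tfrac M2\log(1+P/N)=(r+o(1))WL, \label{eq:cap}\\
F(T\cup T')-F(T')&\ge F(T\cup T'')-F(T'')-o(W), \label{eq:submod}\\
F(T\cup T')-F(T')&\ge f(T)\,WL-o(WL). \label{eq:fano}
\end{align}
The error estimates in \eqref{eq:submod} and \eqref{eq:fano} hold already at fixed $N$.
\end{lemma}

\section{Tail Folding in Gaussian Receivers}
\label{sec:gauss}

\subsection{The information in a Gaussian measurement}

We begin by showing that the information in one Gaussian measurement is determined, up to a logarithmic error, by the distances between the possible signals. This is an entropy counterpart of the dimension profiles of Falconer and Howroyd~\cite{FH}.

\begin{lemma} \label{lem:proj}
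Let $X$ be a finitely supported random vector in $\real^B$ and let $X'$ be an independent copy. Let $\g\in\real^B$ and $Z\in\real$ be standard Gaussian, independent of each other and of $X$. Define
$$
\mathcal{E}=-\E_X\log\E_{X'}\bigl(1+\norm{X-X'}^2\bigr)^{-1/2}.
$$
Then
$$
\mathcal{E}-\tfrac12\ \le\ I(X;\langle\g,X\rangle+Z\mid\g)\ \le\ \mathcal{E}+2+\log(2+\mathcal{E}).
$$
\end{lemma}

Changing the amplitudes by bounded factors changes $\mathcal{E}$ by a bounded amount. Applying this observation one row at a time gives the following.

\begin{lemma} \label{lem:blind}
Suppose that $T$ and $T'$ have equal length and carry magnitudes in $[1/A,A]$ for a fixed $A$. Then $F(T)=F(T')+o(WL)$, uniformly over Gaussian designs.
\end{lemma}

In words, a Gaussian design is sensitive to how many components are present, but not to how strong they are.

\subsection{The best Gaussian design}

\begin{thm} \label{thm:gauss}
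For every amplitude law $\nu$ as in Section~\ref{sec:model} and every $0<r\le1$,
$$
D^{\mathrm{G}}(r)\ge(1-r)P .
$$
If $\nu$ has finite support, then equality holds and is attained by zeroing.
\end{thm}
\begin{proof}
Let $U$ be the interval of types with magnitudes in $[1/A,A]$. Divide it into $K$ intervals $T_1,\dots,T_K$ of equal length, and set $\delta_j=F(U)-F(U\setminus T_j)$. By \eqref{eq:submod},
$$
\delta_j\le F(T_1\cup\dots\cup T_j)-F(T_1\cup\dots\cup T_{j-1})+o(W),
$$
so $\sum_j\delta_j\le(r+o(1))WL$ by \eqref{eq:cap}. By Lemma~\ref{lem:blind}, the $\delta_j$ agree up to $o(WL)$. Hence \eqref{eq:fano} gives $f(T_j)\le r/K+o(1)$ for every $j$. Insert this in \eqref{eq:list}, and let $K\to\infty$ and then $A\to\infty$. This proves the lower bound. The equality is established in the last step of the proof of Theorem~\ref{thm:align}.
\end{proof}

\section{Receivers That Align the Tail}
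\label{sec:align}

Suppose now that the magnitudes take the values $a_1>\dots>a_J>0$ with probabilities $w_1,\dots,w_J>0$, where $J\ge2$. We call these values the \emph{levels}.

\subsection{The aligned receiver}

The idea is easiest to see with two levels, $a_2=1$ and an irrational $a_1$. An integer measurement vector returns $a_1h+u$, where the integer $h$ comes from the strong components and the integer $u$ from the weak ones. At high precision both integers can be read off. Multiplying the number of weak components by a constant increases the entropy of $u$ only by an additive constant. So when $h$ ranges over many values, $u$ costs about as much as $h$, regardless of the size of the tail. Monomials in the weak levels extend this to any number of levels, and a final Gaussian compression removes the remaining redundancy.

For a set $\Gamma\subset\{1,\dots,J\}$ of levels to be acquired, define
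$$
D(\Gamma)=\sum_{j\notin\Gamma}w_ja_j^2, \qquad
r(\Gamma)=\begin{cases}\displaystyle\sum_{j\in\Gamma}w_j+\max_{j\in\Gamma}w_j, & \Gamma\ne\{1,\dots,J\},\\[2mm] 1, & \Gamma=\{1,\dots,J\},\end{cases}
$$
with $r(\emptyset)=0$. Let
$$
D^{\mathrm{A}}(r)=\min\Bigl\{\sum_\Gamma\theta_\Gamma D(\Gamma)\ :\ \theta_\Gamma\ge0,\ \sum_\Gamma\theta_\Gamma=1,\ \sum_\Gamma\theta_\Gamma r(\Gamma)\le r\Bigr\}.
$$

\begin{thm} \label{thm:align}
Suppose that $a_1,\dots,a_J$ are algebraically independent over $\mathbb{Q}$. Then $D^*(r)\le D^{\mathrm{A}}(r)$ for all $r>0$.
\end{thm}

The hypothesis holds for Lebesgue-almost every choice of levels.

For comparison, let $D^{\mathrm{S}}$ be the piecewise linear function through the points
$$
\Bigl(\sum_{j\le k}w_j,\ \sum_{j>k}w_ja_j^2\Bigr), \qquad k=0,\dots,J,
$$
extended by zero for $r>1$. It is the distortion of a transform coder that keeps the strongest fraction $r$ of the components, and it is Shannon's distortion--rate function in the sparse limit (cf.~\cite{WVe}).

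\begin{cor} \label{cor:shannon}
Under the hypothesis of Theorem~\ref{thm:align}, with $w_{\max}=\max_jw_j$,
$$
D^{\mathrm{S}}(r)\ \le\ D^*(r)\ \le\ D^{\mathrm{S}}\bigl(\max\{r/2,\ r-w_{\max}\}\bigr).
$$
\end{cor}
\begin{proof}
By \eqref{eq:cap} and \eqref{eq:fano}, $f([0,1])\le r+o(1)$, and the lower bound follows from \eqref{eq:list}. For the upper bound, take $\Gamma=\{1,\dots,k\}$ and $s=\sum_{j\le k}w_j$. Then $r(\Gamma)\le\min\{2s,\,s+w_{\max}\}$. Now interpolate between consecutive values of $k$.
\end{proof}

The lower bound uses only the capacity of the $M$ noisy measurements, so it also holds for nonlinear encoders of the same output power. Thus linear measurement loses at most a factor of two in rate, and its additive loss is at most $w_{\max}$, which is small when the levels are finely graded.

\subsection{A converse for all matrices}

The second payment in $r(\Gamma)$ is unavoidable. A matrix that can resolve $w_jW$ strong components would also resolve $w_jW$ weak ones if they were alone, since it uses the same columns for both. A sufficiently large tail must therefore occupy at least that much capacity.

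\begin{thm} \label{thm:converse}
Suppose that the weakest level satisfies
\begin{equation} \label{eq:dominant}
\bigl(1-a_J^2/a_{J-1}^2\bigr)\,w_J\ \ge\ \max_{j<J}w_j .
\end{equation}
Then $D^*(r)\ge D^{\mathrm{A}}(r)$ for all $r>0$. If the levels are also algebraically independent, then
$$
D^*(r)=D^{\mathrm{A}}(r)\quad\text{for all } r>0 .
$$
\end{thm}
\begin{proof}
Let $T_j$ be the interval of types at level $j$, and let $q_j=f(T_j)/w_j$ be the fraction of that level found by the list in \eqref{eq:list}. For $s\le w_j$, let $F_j(s)$ be the value of $F$ on a subinterval of $T_j$ of length $s$. Adding the levels $j<J$ one at a time and using \eqref{eq:cap} and \eqref{eq:fano}, we obtain
\begin{equation} \label{eq:conv1}
rWL\ \ge\ F_J(w_J)+WL\sum_{j<J}q_jw_j-o(WL).
\end{equation}

Amplifying the input of an $M$-dimensional Gaussian channel by $a\ge1$ increases the mutual information by between $0$ and $M\log a$. Also, $w_j\le w_J$ by \eqref{eq:dominant}. Hence $F_j(s)=F_J(s)+O(M)=F_J(s)+o(WL)$. Given $\ba$, the types are uniform within each level, so a subinterval of $T_j$ of length $s-s'$ has found mass $(s-s')q_j$. Thus \eqref{eq:fano} gives
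$$
F_J(s)-F_J(s')\ge(s-s')\,q_jWL-o(WL), \qquad 0\le s'<s\le w_j .
$$
Apply this between consecutive values among $0,w_1,\dots,w_J$, each time with the best available $j$. Summing, we find
$$
\frac{F_J(w_J)}{WL}+o(1)\ \ge\ \int_0^{w_J}\max_{j:\,w_j\ge s}q_j\,ds\ =\ \int_0^1\max_{j\in\Gamma_t}w_j\,dt, \qquad \Gamma_t=\{j:q_j>t\}.
$$
Here an empty maximum is zero, and both integrals equal the area of $\bigcup_j[0,w_j]\times[0,q_j]$.

Put $\tilde r(\Gamma)=\sum_{j\in\Gamma\setminus\{J\}}w_j+\max_{j\in\Gamma}w_j$. By \eqref{eq:conv1}, $r\ge\int_0^1\tilde r(\Gamma_t)\,dt-o(1)$. By \eqref{eq:list}, the distortion is at least $\int_0^1D(\Gamma_t)\,dt-o(1)$. Therefore, for each $\mu\ge0$,
\begin{equation} \label{eq:conv2}
D^*(r)+\mu r\ \ge\ \min_\Gamma\bigl[D(\Gamma)+\mu\tilde r(\Gamma)\bigr].
\end{equation}

We have $\tilde r(\Gamma)=r(\Gamma)$ unless $\Gamma$ is a proper subset containing $J$, in which case $\tilde r(\Gamma)=\sum_{j\in\Gamma}w_j$. Such sets can be omitted from the minimum. Indeed, if $\mu\le a_{J-1}^2$, then adding all the missing levels does not increase the bracket. If $\mu>a_{J-1}^2$, then deleting $J$ changes the bracket by at most
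$$
w_Ja_J^2-\mu w_J+\mu\max_{j<J}w_j\le0,
$$
by \eqref{eq:dominant}. So \eqref{eq:conv2} holds with $r(\Gamma)$ in place of $\tilde r(\Gamma)$, and linear programming duality completes the proof.
\end{proof}

\section{Tails with Unknown Amplitudes}
\label{sec:hash}

Alignment depends on the exact values of the levels. We now show that i.i.d.\ Gaussian matrices can also be far from optimal when nothing is known about the weak amplitudes except a bound.

Let $k\ge1$ be an integer and let $\nu=(1-w)\nu_0+w\nu_1$. Here $\nu_0$ is any symmetric law on $[-1,1]\setminus\{0\}$, and $\nu_1$ is any symmetric law on $\{a\le|x|\le a'\}$, where $a>k$. We call the components drawn from $\nu_1$ \emph{strong}.

\begin{thm} \label{thm:hash}
Suppose that $\n=\boldsymbol{0}$, and fix rates $r_1>1/(k+1)$ and $r_2<1$. For every sufficiently small $N$ there is a $w_0>0$ such that the following hold for each fixed $0<w<w_0$, as $W\to\infty$ and $B/W\to\infty$.
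\begin{enumerate}
\item[(i)] At rate $r_1$, some admissible matrix and decoder identify the set of strong bins with $o(W)$ expected misses and false alarms.
\item[(ii)] At rate $r_2$, with i.i.d.\ $\mathcal{N}(0,1/M)$ entries, every short list contains in expectation at most a fraction $C/\Lambda+o(1)$ of the strong components. The constant $C$ depends only on $\nu_0$ and $a'$.
\end{enumerate}
\end{thm}

The receiver in (i) hashes the bins into several tables, as in the sketches of~\cite{CM}, and then compresses each table by CS. A table with $We^{\ell}$ cells costs about $\ell$ nats per component. An empty bin looks strong only if $k+1$ weak components land in its cell, so the table supplies about $(k+1)\ell$ nats of evidence against it.

\section{Using the Results to Compare Receivers}
\label{sec:example}

Consider two algebraically independent levels with $w_1=10^{-3}$ and $a_1/a_2\approx10^3$. The strong components carry about $99.9\%$ of the energy, and \eqref{eq:dominant} holds. Table~\ref{tab:compare} lists the limiting rate needed for a recovered SNR of $30$dB. At the rate where the aligned receiver reaches $30$dB, every Gaussian design yields less than $0.01$dB.

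\begin{table}[ht]
\caption{Limiting rate needed for a recovered SNR of $30$dB in the two-level example.}
\label{tab:compare}
\centering
\begin{tabular}{lcl}
\hline\hline
Shannon bound & $0.001$ & Corollary~\ref{cor:shannon}\\
Best matrix & $0.002$ & Theorems~\ref{thm:align} and~\ref{thm:converse}\\
Best Gaussian design & $0.999$ & Theorem~\ref{thm:gauss}\\
\hline\hline
\end{tabular}
\end{table}

More generally, with $a_1/a_2\approx1/w_1$, the ratio of the last two rates is about $1/(2w_1)$, which is unbounded. These figures are limits. The SNR required by our proofs is far beyond that of practical hardware, and we have not tried to optimize it.

\section{Conclusions and Open Problems}
\label{sec:conc}

In the sparse, high-SNR limit studied here, our findings are as follows.
\begin{itemize}
\item No choice of variances allows a Gaussian design to favor strong components over weak ones.
\item For finitely many algebraically independent levels, a linear receiver can do so, at no more than twice the Shannon rate. Under \eqref{eq:dominant}, its tradeoff is optimal among all matrices.
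\item For sufficiently rare strong components, an unbounded gain over i.i.d.\ Gaussian matrices needs only bounds on the amplitudes.
\end{itemize}
None of this weakens the folding law for white noise. It shows that the law does not transfer automatically to the tail of the signal.

Three questions remain open. The first is to determine $D^*$ for a fixed amplitude law with a density, where Theorem~\ref{thm:gauss} applies but alignment does not. The second is to determine it for finitely many levels when \eqref{eq:dominant} fails. The third is to find out how much of the gain survives at moderate SNR with efficient decoding.

\section*{Appendix}

We use two standard facts. If $\G$ has $M$ rows and i.i.d.\ $\mathcal{N}(0,1/M)$ entries, then for $\vv\neq\boldsymbol{0}$,
\begin{equation} \label{eq:smallball}
\Prob\bigl(\norm{\G\vv}\le s\norm{\vv}\bigr)\le(\sqrt e\,s)^M .
\end{equation}
For $s\ge1$, there are at most $(Cs)^{m/2}$ points of $\mathbb{Z}^m$ with squared norm at most $sm$, where $C$ is absolute.

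\begin{proof}[Proof of Lemma~\ref{lem:basic}]
All informations are conditioned on $\R$, and we write $\y_T=\R\ba_T+\e$. Since $\E\norm{\R\ba_T}^2\le PW$, the bound \eqref{eq:cap} is the capacity of the Gaussian channel.

Parts of $\ba$ with disjoint type sets are dependent only because they cannot share a bin. Each bin contributes a $\chi^2$-divergence of $O(W^2/B^2)$ from independence, so the mutual information between two such parts is $O(W^2/B)=o(W)$. The chain rule now gives
\begin{equation} \label{eq:chain}
F(T\cup T')-F(T')=I(\ba_T;\y_{T\cup T'})-I(\ba_T;\y_{T'})=I(\ba_T;\y_{T\cup T'})+o(W).
\end{equation}
Since $\y_{T\cup T''}$ is a function of $\y_{T\cup T'}$ and $\ba_{T''\setminus T'}$,
$$
I(\ba_T;\y_{T\cup T''})\le I(\ba_T;\y_{T\cup T'})+I(\ba_T,\ba_{T'};\ba_{T''\setminus T'}).
$$
The last term is $o(W)$, which proves \eqref{eq:submod}.

Let $S=\supp(\ba_T)$ and let $S'$ be an independent copy. Each bin lies in $S'$ independently with probability at most $e^{-L}$, so $\E_{S'}e^{L|S'\cap\Omega|}\le2^{|\Omega|}$. The Donsker--Varadhan inequality yields
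$$
I(\ba_T;\y)\ \ge\ L\,\E|S\cap\Omega|-\E|\Omega|\log2\ =\ f(T)WL-o(WL).
$$
Together with \eqref{eq:chain} and \eqref{eq:submod} for $T''=[0,1]\setminus T$, this proves \eqref{eq:fano}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $Y=\langle\g,X\rangle+Z$, and let $p_{\g}$ be its density given $\g$. For fixed $X$,
$$
\E_{\g,Z}\,p_{\g}(Y)=\E_{X'}\bigl(2\pi(2+\norm{X-X'}^2)\bigr)^{-1/2}.
$$
Jensen's inequality gives $h(Y\mid\g)\ge\mathcal{E}+\frac12\log2\pi$, which is the lower bound.

For the upper bound, let $\pi_X$ be the law of $X$. Given $X$, draw $V$ independently of $(\g,Z)$ from the law proportional to $\pi_X(v)(1+\norm{X-v}^2)^{-1/2}$. Put $\tau=\frac12\log(1+\norm{X-V}^2)$. Bounding mutual information by the average divergence from $\pi_X$, we get
$$
0\le I(X;V)\le\mathcal{E}-\E\tau .
$$
Given $(X,V)$, the variable $Y-\langle\g,V\rangle$ is $\mathcal{N}(0,e^{2\tau})$. Conditioning on $\lceil\tau\rceil$ and using the Gaussian entropy bound, we obtain
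$$
I(X;Y\mid\g,V)\le h\bigl(Y-\langle\g,V\rangle\bigr)-h(Z)\le\E\lceil\tau\rceil+H(\lceil\tau\rceil).
$$
A nonnegative integer variable with mean $u$ has entropy at most $1+\log(1+u)$, and $\E\lceil\tau\rceil\le\E\tau+1\le\mathcal{E}+1$. The claim follows from $I(X;Y\mid\g)\le I(X;V)+I(X;Y\mid\g,V)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
In distribution, $\ba_T=(\xi_ib_i)_i$ and $\ba_{T'}=(\xi_ib_i')_i$. Here the $\xi_i$ are Bernoulli with mean $|T|W/B$, and $b,b'$ are i.i.d.\ amplitude vectors independent of $\xi$. Let $\sigma^2=NW/M$, and write $\y$ for the output with amplitudes $b$. Then
$$
F(T)=I(b;\y\mid\R)+I(\xi;\y\mid\R,b).
$$
By independence and Jensen's inequality, the first term is at most
$$
\sum_iI\bigl(b_i;\y\mid\R,\xi,(b_l)_{l\ne i}\bigr)\le\frac W2\log\bigl(1+A^2/\sigma^2\bigr).
$$
At fixed $N$ this is $O(W\log L)=o(WL)$. The same decomposition holds for $T'$. It remains to compare the second terms, which we do for fixed $b$ and $b'$.

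Replace $b$ by $b'$ in one measurement at a time. At step $k$, condition on all the other rows of $\R$ and their outputs. These are the same before and after the step, so only the conditional information in measurement $k$ changes. After division by $\sigma$, that measurement is $\langle\g,X\rangle+Z$ with $X_i=\sqrt{v_{ki}}\,b_i\xi_i/\sigma$. The pair $(\g,Z)$ is independent of $\xi$ and of the conditioning.

The replacement changes every distance $\norm{X-X'}$ by a factor of at most $A^2$, so it changes $\mathcal{E}$ by at most $2\log A$. Before and after it, the average conditional information is at most
$$
c_k=\frac12\log\Bigl(1+\frac{A^2W}{B\sigma^2}\sum_iv_{ki}\Bigr),
$$
so the average of $\mathcal{E}$ is at most $c_k+\frac12$. By Lemma~\ref{lem:proj} and concavity, step $k$ changes the information by at most $2\log A+3+\log(3+c_k)$. Finally,
$$
\frac1M\sum_kc_k\le\frac12\log(1+A^2/N).
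$$
The total change is therefore $O(M\log\Lambda)=O(WL\,\Lambda^{-1}\log\Lambda)=o(WL)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
Write $\ba=\sum_ja_j\x^j$, where the $\x^j\in\{0,\pm1\}^B$ have disjoint supports. Fix a nonempty proper subset $\Gamma$ and a rate $r>r(\Gamma)$. Put $t=J-|\Gamma|$ and $w=\max_{j\in\Gamma}w_j$. Choose a small $\eta\in(0,1/8)$, then an integer $d$ with $(1+1/d)^t\le1+\eta$, and then a large constant $\kappa$. The positive constants $c_1,c_2,\dots$ may depend on these choices and on $\nu$, but not on $N$, $W$, or $B$. Implied constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $\nu$.

\emph{Step 1: an integer code.}
Let $m$ be a multiple of $d^t$ with
$$
m\sim2(1+4\eta)\,wWL/\log\kappa .
$$
Let $\HH$ be an $m\times B$ matrix with independent entries, equal to $\pm1$ with probability $\kappa/(2W)$ each and to $0$ otherwise. Let $\mathcal{C}_j$ be the set of vectors in $\{0,\pm1\}^B$ with at most $(1+\eta)w_jW$ nonzeros. Then $\log|\mathcal{C}_j|\sim(1+\eta)w_jWL$, and $\x^j\in\mathcal{C}_j$ with probability tending to one.

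Suppose that $\vv$ has at least $\eta W$ nonzeros. An entry of $\HH\vv$ is a randomly signed sum of $K$ nonzero numbers, where $K$ is binomial with mean at least $\eta\kappa$. By Erd\H{o}s's theorem~\cite{Erdos}, such a sum vanishes with probability at most $2^{-K}\binom{K}{\lfloor K/2\rfloor}\le(K+1)^{-1/2}$. Since $\E(K+1)^{-1}\le1/(\eta\kappa)$, each entry vanishes with probability at most $(\eta\kappa)^{-1/2}$. For large $\kappa$, therefore,
$$
\Prob(\HH\vv\text{ has fewer than }\eta m\text{ nonzeros})\le2^m(\eta\kappa)^{-(1-\eta)m/2}\le e^{-(1+2\eta)wWL}.
$$
A union bound shows that the following holds with probability tending to one:
\begin{equation} \label{eq:distance}
\parbox{0.82\linewidth}{for all $j\in\Gamma$ and all $\x'\in\mathcal{C}_j$ that differ from $\x^j$ in at least $\eta W$ bins, $\HH(\x^j-\x')$ has at least $\eta m$ nonzeros.}
\end{equation}
Also, $\E\sum_{j=1}^J\norm{\HH\x^j}^2=\kappa m$, so this sum is at most $\kappa m/\eta$ with probability at least $1-\eta$.

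\emph{Step 2: alignment.}
Let $\mathcal{M}_d$ be the set of $d^t$ monomials in the unwanted levels $(a_j)_{j\notin\Gamma}$ whose exponents all lie in $\{0,\dots,d-1\}$. Divide the $m$ coordinates into groups of size $d^t$, each indexed by $\mathcal{M}_d$. Let $\bPhi$ map each group $(h_\psi)_{\psi\in\mathcal{M}_d}$ to the single number $\sum_\psi\psi h_\psi$. Define $\bPhi'$ in the same way from $\mathcal{M}_{d+1}$. It acts on vectors of length $m'=m(1+1/d)^t\le(1+\eta)m$.

For $j\notin\Gamma$, multiplication by $a_j$ maps $\mathcal{M}_d$ injectively into $\mathcal{M}_{d+1}$. Hence
\begin{equation} \label{eq:aligned}
\z:=\bPhi\HH\ba=\sum_{j\in\Gamma}a_j\bPhi\HH\x^j+\bPhi'\uu, \qquad \uu\in\mathbb{Z}^{m'},\quad \norm{\uu}\le\sum_{j\notin\Gamma}\norm{\HH\x^j}.
\end{equation}

A \emph{candidate} is a tuple $((\x'^j)_{j\in\Gamma},\uu')$ with $\x'^j\in\mathcal{C}_j$, $\uu'\in\mathbb{Z}^{m'}$, and
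$$
\sum_{j\in\Gamma}\norm{\HH\x'^j}^2+\norm{\uu'}^2\le J\kappa m/\eta .
$$
It determines a vector $\z'$ through the right side of \eqref{eq:aligned}. On the events of Step 1, the true tuple is a candidate. There are at most $(CJ\kappa/\eta)^{m'/2}$ choices of $\uu'$. Thus, for large $\kappa$, the number of candidates is at most
\begin{equation} \label{eq:count}
\exp\Bigl((1+O(\eta))\Bigl(\sum_{j\in\Gamma}w_j+w\Bigr)WL\Bigr)=\exp\bigl((1+O(\eta))\,r(\Gamma)\,WL\bigr).
\end{equation}

Call a candidate \emph{bad} if some $\x'^j$ differs from $\x^j$ in at least $\eta W$ bins. Each entry of $\z-\z'$ is an integer combination of the numbers
$$
\{a_j\psi: j\in\Gamma,\ \psi\in\mathcal{M}_d\}\ \cup\ \mathcal{M}_{d+1}.
$$
These are distinct monomials in $a_1,\dots,a_J$, so they are linearly independent over $\mathbb{Q}$. For a bad candidate, \eqref{eq:distance} shows that at least $\eta m/d^t$ entries have a nonzero coefficient vector. The squared norms of all the coefficient vectors sum to at most $4J\kappa m/\eta$. Hence at least $\eta m/(2d^t)$ entries have a nonzero coefficient vector of squared norm at most $8J\kappa d^t/\eta^2$. There are finitely many such vectors, and each gives a nonzero real number. Consequently,
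\begin{equation} \label{eq:gap}
\norm{\z-\z'}^2\ge c_1WL\quad\text{for every bad candidate.}
\end{equation}

\emph{Step 3: compression.}
Let $\G$ be an independent $M\times(m/d^t)$ matrix with i.i.d.\ $\mathcal{N}(0,1/M)$ entries, and set
$$
\R=\gamma\,\G\bPhi\HH .
$$
Since $\E\norm{\G\bPhi\HH}_F^2\le c_2BL$, the choice $\gamma^2=\eta/(c_2L)$ makes $\R$ admissible with probability at least $1-\eta$. Moreover, $\E\norm{\R\n+\e}^2\le2NW$, so the total noise energy is at most $2NW/\eta$ with probability at least $1-\eta$.

The decoder selects the candidate that minimizes $\norm{\y-\gamma\G\z'}$ and returns $\widehat{\ba}=\sum_{j\in\Gamma}a_j\x'^j$. On the preceding events, it can select a bad candidate only if
$$
\gamma\norm{\G(\z-\z')}\le2\sqrt{2NW/\eta}.
$$
The candidates do not depend on $\G$. By \eqref{eq:gap} and \eqref{eq:smallball}, this inequality has probability at most $(c_3N)^{M/2}$ for each bad candidate. By \eqref{eq:rate}, that probability is $e^{-(r-o(1))WL}$. In view of \eqref{eq:count}, the union bound tends to zero once $\eta$ and then $N$ are small enough.

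Thus, with probability $1-O(\eta)$, we have
$$
\norm{\widehat{\ba}-\ba}\le\Bigl\|\sum_{j\notin\Gamma}a_j\x^j\Bigr\|+O(\sqrt{\eta W}).
$$
In all cases $\norm{\widehat{\ba}}^2=O(W)$, and $\E\norm{\ba}^4=O(W^2)$. By the Cauchy--Schwarz inequality, the distortion is at most $D(\Gamma)+O(\sqrt\eta)$. The same bound holds after conditioning on admissibility, and hence for some fixed admissible matrix.

\emph{Step 4: the remaining cases and time sharing.}
For $\Gamma=\emptyset$, return zero. For $\Gamma=\{1,\dots,J\}$, take $\R=\sqrt\eta\,\G$ with $\G$ of size $M\times B$. The candidates are the vectors with entries in $\{0,\pm a_1,\dots,\pm a_J\}$ and at most $(1+\eta)W$ nonzeros. There are $e^{(1+\eta+o(1))WL}$ of them, and those that differ from $\ba$ in at least $\eta W$ bins lie at squared distance at least $c_4W$ from it. Step 3 then applies for any $r>1$. This case does not use algebraic independence.

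Finally, divide the bins into blocks of fixed fractions $\theta_\Gamma$, and use the scheme for $\Gamma$ on the corresponding block. In each block $L$ is unchanged. The bound on the noise energy per component changes by a constant factor, which does not affect the limiting rate. This attains distortion $\sum\theta_\Gamma D(\Gamma)$ at every rate above $\sum\theta_\Gamma r(\Gamma)$, and the theorem follows from the continuity of $D^{\mathrm{A}}$. Using only the empty set and the full set gives a Gaussian design, which proves the equality in Theorem~\ref{thm:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hash}(i)]
In this proof and the next, $o(\cdot)$ refers to $W,B/W\to\infty$ at fixed $N$ and $w$, and constants do not depend on $N$ or $w$. Fix a small $\eta\in(0,1/8)$ and put
$$
\ell=\Lambda/\eta, \qquad Q=\Bigl\lceil\frac{(1+3\eta)L}{(k+1)\ell}\Bigr\rceil, \qquad \delta=\frac{a-k}{2}.
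$$
Assume that $w\le e^{-k\ell}$. Condition on a signal with at most $(1+\eta)W$ components, of which at most $2wW$ are strong. This event has probability $1-o(1)$.

We use $Q$ independent tables. In each table, the bins are assigned independently and uniformly to $\lceil We^\ell\rceil$ cells, and $\z$ denotes the vector of cell sums of $\ba$. We measure $\G_1\z$ and $\G_2\z$, where $\G_l$ has $M_l$ rows and i.i.d.\ $\mathcal{N}(0,1/M_l)$ entries, with
$$
M_1=\lceil(1+3\eta)W/\eta\rceil, \qquad M_2=\lceil W\rceil .
$$
The total number of rows is $(1+O(\eta))WL/((k+1)\Lambda)$, which is at most $M$ for small $\eta$. Scale the whole matrix by $(4Q)^{-1/2}$, so that it is admissible with probability at least $1/2$. After the decoder undoes this scaling, each measurement has noise variance $4QNW/M=O(N)$.

\emph{A coarse estimate.}
The indicators that two components share a cell are pairwise independent. Chebyshev's inequality therefore gives $\norm{\z}^2=O(W)$ with probability $1-o(1)$. Round $\z$ to a vector $\z^\circ$ with entries in $\sqrt N\,\mathbb{Z}$. It lies in the net of all such vectors with at most $(1+\eta)W$ nonzeros and squared norm $O(W)$. The logarithm of the size of this net is at most
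$$
(1+\eta)W\bigl(\ell+\Lambda+O(1)\bigr)=(1+\eta)^2W\ell+O(W).
$$
With probability $1-o(1)$, the first block of measurements is within $O(\sqrt{NW})$ of $\G_1\z^\circ$. By \eqref{eq:smallball}, a net point $\z'$ with $\norm{\z'-\z^\circ}\ge\sqrt W/\Lambda$ satisfies $\norm{\G_1(\z'-\z^\circ)}=O(\sqrt{NW})$ with probability at most
$$
\exp\bigl(-M_1(\Lambda-\log\Lambda-O(1))\bigr).
$$
Now $M_1\Lambda\ge(1+3\eta)W\ell$, so the union bound tends to zero when $\Lambda$ is large. Hence the best-fitting net point $\widetilde{\z}$ satisfies $\norm{\z-\widetilde{\z}}\le2\sqrt W/\Lambda$ with probability $1-o(1)$.

\emph{A cellwise estimate.}
Write the second block as $\y_2=\G_2\z+\e_2$, and set $\widehat{\z}=\widetilde{\z}+\G_2^T(\y_2-\G_2\widetilde{\z})$. Then
$$
\widehat{\z}-\z=(\G_2^T\G_2-\boldsymbol{I})(\z-\widetilde{\z})+\G_2^T\e_2 .
$$
Given the table and a successful coarse estimate, each entry of this vector is a sum of $M_2$ independent centered products of Gaussians, with total variance $O(\Lambda^{-2})$. By Bernstein's inequality, for large $W$ it exceeds $\delta/2$ in magnitude with probability at most $2e^{-c\Lambda^2}$. For large $\Lambda$, and then large $W$, the cell of any given bin is therefore estimated to within $\delta/2$ except with probability $e^{-(k+1)\ell}$.

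\emph{Voting.}
Flag a bin in a table if the estimate for its cell exceeds $k+\delta$ in magnitude. An empty bin is flagged only if its cell contains $k+1$ weak components, contains a strong component, or is badly estimated. The probability of this is at most
$$
(2e^{-\ell})^{k+1}+2we^{-\ell}+e^{-(k+1)\ell}\le Ce^{-(k+1)\ell}.
$$
An occupied bin is classified wrongly only if it shares its cell with another component or the cell is badly estimated. This has probability at most $3e^{-\ell}<\eta$.

Declare a bin strong if it is flagged in at least $(1-\eta)Q$ tables. Since the tables are independent and $Q\to\infty$, each occupied bin is misclassified with probability $o(1)$. For large $\ell$, the expected number of empty bins declared strong is at most
$$
B\,2^Q\bigl(Ce^{-(k+1)\ell}\bigr)^{(1-\eta)Q}\le Be^{-(1+\eta)L}=o(W).
$$
If more than $2W$ bins are declared strong, return the empty set instead. Then the signals excluded at the start also contribute $o(W)$ errors in expectation. Conditioning on admissibility and fixing a matrix completes the proof.
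\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hash}(ii)]
Let $T$ be the set of weak types. Put $\bb=\ba_T$, $S=\supp(\bb)$, $P_0=(1-w)\int x^2\,d\nu_0$, and $\y_0=\R\bb+\e$. We show that the weak components alone saturate the channel, a phenomenon familiar from~\cite{RXZ}:
\begin{equation} \label{eq:saturate}
F(T)\ge\tfrac M2\log(1+P_0/N)-o(M).
\end{equation}
Given this, \eqref{eq:cap} and \eqref{eq:fano} imply
$$
f([0,1]\setminus T)\,WL\le\frac M2\cdot\frac{w\,a'^2}{P_0}+o(WL).
$$
Dividing by $wWL$ proves the claim.

To prove \eqref{eq:saturate}, write the density $p(\y_0\mid\R)$ as an average over an independent copy $\bb'$ of $\bb$. Average it also over the columns of $\R$ outside $S$, which are independent of $\y_0$ and $\R_S$ given $\bb$. If $S\cap\supp(\bb')=V$, the contribution of $\bb'$ becomes an isotropic Gaussian density centered in the span of $\R_V$. Whatever its variance, its value at $\y_0$ is at most $(2\pi e\,d_V^2/M)^{-M/2}$, where $d_V$ is the distance from $\y_0$ to that span. Each $V$ has probability at most $e^{-L|V|}$. The averaged density is thus at most
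$$
2^{|S|}\max_{V\subset S}\ e^{-L|V|}\bigl(2\pi e\,d_V^2/M\bigr)^{-M/2}.
$$

Given $\bb$, the variable $Md_V^2/(NW+\norm{\bb_{S\setminus V}}^2)$ is $\chi^2$ with $M-|V|$ degrees of freedom. Since $M/W\to\infty$, a union bound shows that with probability $1-o(1)$ all of these variables are at least $(1-o(1))M$. On the exceptional event we use the bound $p\le(2\pi NW/M)^{-M/2}$, which costs $o(M)$ in expectation. Jensen's inequality now gives
\begin{equation} \label{eq:minV}
F(T)\ge\E\min_{V\subset S}\Bigl[L|V|+\frac M2\log\Bigl(1+\frac{\norm{\bb_{S\setminus V}}^2}{NW}\Bigr)\Bigr]-o(M).
\end{equation}

Let $s_0=(1+r_2)/2$ and take $w<(1-s_0)/2$. Because $\nu_0$ has no atom at zero, there is a $c>0$ such that, with probability $1-o(1)$, we have $\norm{\bb}^2=(P_0+o(1))W$ and $\norm{\bb_{S\setminus V}}^2\ge cW$ whenever $|V|\le s_0W$. For such $V$, we have $\norm{\bb_V}^2\le|V|$, so deleting $V$ lowers the logarithmic term by at most $M|V|/(2cW)$. This is at most $L|V|$ when $\Lambda\ge1/(2c)$. If instead $|V|>s_0W$, then for small $N$,
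$$
L|V|>s_0WL\ge\tfrac M2\log(1+P_0/N).
$$
Hence the minimum in \eqref{eq:minV} is at least $\frac M2\log(1+P_0/N)-o(M)$ with probability $1-o(1)$. It is always nonnegative, so \eqref{eq:saturate} follows.
\end{proof}

\end{document}
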